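# STATE-CONSUMING EXPERIMENTAL DESIGN UNDER DEPOLARIZING NOISE: BOUNDED PLANNING AND ITS LIMITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When $k$ measurements from a menu $\mathcal A$ act on the same quantum probe, their Fisher information depends on their order, and greedy selection can lose an unbounded factor in regularized D-efficiency. We study how much better other open-loop planners can do. Without noise, and with unrestricted durations, exhaustive search is optimal among planners that see only finite-accuracy utility values: already on two qubits, guaranteeing any finite overhead takes $|\mathcal A|^k-1$ utility calls. With depolarizing probability at least $\gamma>0$ per action, a prefix followed by one repeated block has overhead at most $1+\epsilon$. Prefix and block have total length $O(\epsilon^{-5}\log(1/\epsilon))$, and they can be found without evaluating anything longer. The hidden constant is very large, but it depends only on $\gamma$, the probe dimension $n$ and the number of parameters $d$. It is independent of the horizon, the menu, the signal strength and *the regularizer*. Finally, for general channels with fixed $d$ and $0<\gamma<1$, the least total length that gives a finite guarantee at every horizon is $\Theta(n^{2d})$. The upper bounds rest on a quantitative form of the equivalence theorem for weighted automata, for automata whose matrix products are controlled, in which no condition number appears.

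## 1 INTRODUCTION

Reusing a quantum probe turns experimental design into a search over sequences. Anonymous (2026) showed that greedy search has unbounded regularized D-efficiency overhead $\rho_D$ on this problem, and proposed a learned planner in its place. That work leaves three questions open. It has no lower bound for planners other than greedy. Its counterexample has horizon two and disappears at horizon three. And it does not treat decoherence.

A noisy probe forgets its past, so one expects short-range planning to suffice. The usual forgetting estimates, however, bound the *additive* error in the Fisher matrix, on the scale of the derivatives of the dynamics. A determinant needs small *relative* error in every direction, including directions that the menu barely sees. The planning depth obtained from additive estimates therefore diverges as the ridge shrinks or the signal grows, which is the limit in which greedy fails. We remove this dependence, and show that noise is needed to remove it.

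- **Without noise, black-box planning must enumerate (§2).** For each sequence in $\mathcal A^k$ there is a two-qubit Hamiltonian instance on which only that sequence is informative. A planner making $Q$ finite-accuracy utility calls attains a prescribed overhead with worst-case probability at most $(Q+1)/|\mathcal A|^k$ (Proposition 1).
- **With depolarizing noise, bounded plans are near-optimal (§3).** For fixed $n$, $d$ and $\gamma>0$, an untrained planner achieves $\rho_D\le1+\epsilon$ on every instance, horizon and ridge. The number and depth of the outcome trees it evaluates do not depend on the horizon or the ridge (Proposition 2).
- **The depth needed for any guarantee is $\Theta_d(n^{2d})$ (§4).** Optimizing that many initial actions gives finite overhead whenever outcome probabilities are bounded below. For general noisy channels and $d\ge2$, greedy with a small constant fraction of that lookahead has unbounded overhead at every long horizon (Proposition 3).

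In short, *at fixed dimension and parameter count, any fixed depolarizing rate lowers the number of utility calls needed for a ridge-independent guarantee from exponential in the horizon to constant.*

## 2 Order: without noise, black-box planning must enumerate

**Setting.** The probe has dimension $n\ge2$ and initial state $\xi_0$. The parameter is $\theta\in\mathbb R^d$, with expansion point $\theta_0$. An action $a$ from the finite menu $\mathcal A$ applies

$$\mathcal N_a=(1-\gamma)\,\mathcal C_a(\theta)+\gamma\operatorname{tr}(\cdot)\,I/n ,$$

where $\mathcal C_a(\theta)$ is any channel differentiable at $\theta_0$. Further noise can be absorbed into $\mathcal C_a$. The action then measures with $\theta$-independent Kraus operators $E_{a,y}$ satisfying $\operatorname{tr}E_{a,y}^\dagger E_{a,y}\ge1$. This covers all projective measurements and the weak measurements of Anonymous (2026), whose setting has $\gamma=0$.

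A *letter* is a pair $c=(a,y)$, and $M_c(X)=E_{a,y}\mathcal N_a(X)E_{a,y}^\dagger$. For a word $w=c_1\cdots c_t$ put $M_w=M_{c_t}\cdots M_{c_1}$, $p_\xi(w)=\operatorname{tr}M_w\xi$ and $p=p_{\xi_0}$. A word *follows* an action sequence $s$ if its actions form a prefix of $s$.

Let $F(s)$ be the Fisher matrix at $\theta_0$ of the joint outcomes of $s$. Extending $s$ can only increase it in the Loewner order $\preceq$. For a ridge $\lambda>0$ define

$$U(s)=\log\det(F(s)+\lambda I),\qquad \rho_D(s)=\exp\big[(U(s^*)-U(s))/d\big],$$

where $s^*$ maximizes $U$ over $\mathcal A^k$.

**Proposition 1 (Every sequence can be the only useful one).** *Let $\gamma=0$. Fix $k,d\ge1$ and a set $\mathcal A$ of action labels.*

(i) *For every $s^\circ\in\mathcal A^k$ and $C,\delta>0$ there is a two-qubit instance with $\|F(s^\circ)\|\ge C$ and $\|F(s)\|\le\delta$ for every other $s$ of length at most $k$. Action $a$ evolves for a time $t_a$ under a common Hamiltonian $H_b+\sum_j\theta_jA_j$ and then measures $Z$ on the first qubit.*

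(ii) *Fix $\lambda,\zeta>0$ and $C<\infty$. Suppose a randomized planner sees the instance only through $Q$ values of $U$ on sequences of length at most $k$, each with an arbitrary error of at most $\zeta$. Then on some instance from (i) it achieves $\rho_D\le C$ with probability at most $(Q+1)/|\mathcal A|^k$.*

*Proof.* Write $e_1,\dots,e_4$ for $|00\rangle,|01\rangle,|10\rangle,|11\rangle$. Let $P$ project onto the plane $\operatorname{span}(e_1,e_2)$, which is outcome 0. We arrange that at $\theta=0$ exactly one word of length at most $k$ is impossible, and that this word carries the information.

*Dynamics.* Choose $H_b$ so that $e^{-itH_b}$ fixes $e_4$ and acts on $\operatorname{span}(e_1,e_2,e_3)$ as the rotation by angle $t$ about $(\alpha,0,\beta)=(\sqrt{5/8},0,\sqrt{3/8})$:

$$R(t)=\begin{pmatrix}(5+3\cos t)/8&-\beta\sin t&\alpha\beta(1-\cos t)\\ \beta\sin t&\cos t&-\alpha\sin t\\ \alpha\beta(1-\cos t)&\alpha\sin t&(3+5\cos t)/8\end{pmatrix}.$$

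Let $t_0\in(0,\pi)$ have $\cos t_0=-3/5$. Take $t_a=t_0+\mu b_a$ with distinct $b_a\in[1,2]$ and small $\mu>0$, and write $R_a=R(t_a)$. The upper left $2\times2$ block of $R_a$ has determinant $(R_a)_{33}\ne0$.

For sequences of length at most $k$ define

$$x_\emptyset=e_3,\qquad \varphi_{as}=R_a^\top x_s,\qquad x_{as}=P\varphi_{as}.$$

Starting from $\psi\in\mathbb R^3$, the outcomes $0\cdots01$ along $s$ have amplitude $\langle\varphi_s,\psi\rangle$.

*The lines spanned by the $x_s$ are distinct.* Give a line in the plane the coordinate $z=8\beta x_2/x_1$. Then $z(x_a)=8\cot(t_a/2)=4+O(\mu)$, and these values are distinct. The map $PR(t)^\top$ acts by

$$z\mapsto\frac{8(z\cos t-3\sin t)}{5+3\cos t+z\sin t}=-6-\frac{25z}{2z+8}(t-t_0)+O\big((t-t_0)^2\big)$$

for $z$ near $4$ or $-6$. Hence

$$z(x_{as})=-6-\mu b_a\cdot\begin{cases}25/4,&|s|=1\\ 75/2,&|s|\ge2\end{cases}\;+O(\mu^2).$$

For small $\mu$ this separates nonempty sequences with different first actions, and it separates length one from greater lengths. A common first action of two longer sequences cancels, because the block is invertible. Induction proves the claim.

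*The lines spanned by the $\varphi_s$ are distinct.* Suppose $\varphi_{as}\parallel\varphi_{a's'}$. If $a=a'$, then $s=s'$ by the previous step. Otherwise $R(\Delta)x_s\parallel x_{s'}$ for the small nonzero angle $\Delta=t_{a'}-t_a$. This rotation moves the line of $e_3$, and it cannot take that line into the plane or the reverse. It also moves each planar $x_s$ out of the plane: the new third coordinate is $\alpha(x_2\sin\Delta+\beta x_1(1-\cos\Delta))$, and $z(x_s)$ is bounded away from zero. Every case is contradictory.

*One impossible word.* No $\varphi_s$ is orthogonal to $e_3$. Indeed $\langle\varphi_a,e_3\rangle=(R_a)_{33}$, and for nonempty $s$ the product $\langle x_s,R_ae_3\rangle$ vanishes only at $z(x_s)=3\tan(t_a/2)=6+O(\mu)$.

Choose a unit initial vector $\psi_0\in\mathbb R^3$ that is orthogonal to $\varphi_{s^\circ}$, orthogonal to no other $\varphi_s$, and parallel to no $\varphi_a$. Every run of zeros from $\psi_0$ or $e_3$ has nonzero amplitude, and outcome 1 resets the state to $e_3$. So the only impossible word of length at most $k$ is $w^\circ$, with actions $s^\circ$ and outcomes $0\cdots01$.

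*Information.* Let $A_j=e_4v_j^\top+v_je_4^\top$ with $v_j\in\mathbb R^3$. Changing the sign of $e_4$ shows that every word probability is even in $\theta$. At $\theta_0=(\vartheta,0,\dots,0)$, therefore, $F(s)\to0$ as $\vartheta\to0$ for every $s\neq s^\circ$ of length at most $k$.

On the same line, $p(w^\circ)=\chi\vartheta^2+O(\vartheta^4)$. Let $\psi'\ne0$ be the unnormalized state at $\theta=0$ after the first $k-1$ letters of $w^\circ$, and let $t$ be the last duration. The first-order amplitude on $e_4$ gives

$$\chi\ge\Big\langle v_1,\int_0^tR(t')\psi'\,dt'\Big\rangle^2 .$$

The matrix $\int_0^tR$ is invertible for $0<t<2\pi$, so we can choose $v_1$ with $\chi>0$. Then $F_{11}(s^\circ)\to4\chi$. Replacing $(H_b,\theta_0,t_a)$ by $(\omega H_b,\omega\theta_0,t_a/\omega)$ multiplies every Fisher matrix by $\omega^{-2}$. Choosing $\omega$ and then $\vartheta$ proves (i).

For (ii), choose the constants in (i) so that every $s\ne s^\circ$ has $|U(s)-d\log\lambda|\le\zeta$ and, if it has length $k$, overhead above $C$. Answer all calls on such $s$ with $d\log\lambda$. When it receives only this answer, the planner queries or outputs at most $Q+1$ sequences. A uniformly random $s^\circ$ is among them with probability at most $(Q+1)/|\mathcal A|^k$, and otherwise the planner fails. □

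**Scope.** Part (ii) does not bind a planner that reads the Hamiltonian. Part (i) shows that no instance-independent proper subset of $\mathcal A^k$ carries a finite guarantee. The family has unrestricted durations, through the rescaling used by Anonymous (2026), and its information sits on a rare outcome.

## 3 Depolarizing noise closes the gap at bounded cost

A *lasso* $(u,v)$, with $v$ nonempty, is the sequence $uvvv\cdots$ cut at length $k$. Its *size* is $|u|+|v|$.

Let $\gamma\in(0,1)$, $\eta=\gamma/n$ and $r=1-\eta^2/2$. Fix any action $a_0$, and let $\sigma(\theta)$ be the unique fixed state of $\sum_yM_{(a_0,y)}(\theta)$. Write $B(v)$ for the Fisher matrix of the sequence $v$ started from $\sigma(\theta)$, including the dependence of $\sigma$ on $\theta$.

> **Algorithm 1** Lasso planning
>
> **Require:** the model and its first derivatives at $\theta_0$; $k$, $\lambda$, $\epsilon$; sufficiently large constants $C_1,C_2$ depending only on $(n,d,\gamma)$
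>
> 1. Set $\delta=\epsilon/C_1$, $b=\lceil1/\delta\rceil$ and $m=\lceil2\log\delta/\log r\rceil$.
> 2. If $k<C_2\delta^{-5}\log(1/\delta)$, return an optimal sequence found by enumeration.
> 3. Over $u\in\mathcal A^m$ and $v\in\mathcal A^{b^2}$, maximize the determinant of $S(u,v)=\lambda I+F(u)+(k/b^2)B(v)$.
> 4. Return the maximizing lasso $(u,v)$.

**Proposition 2 (Bounded plans are near-optimal at every ridge).** *For each $n$, $d$ and $\gamma\in(0,1)$ there is a constant $C$ with the following property. Let $0<\epsilon\le1/2$ and $L=C\epsilon^{-5}\log(1/\epsilon)$. On every instance with these $(n,d,\gamma)$, for every $k$ and every $\lambda>0$, Algorithm 1 returns a lasso of size at most $L$ with*

$$\rho_D\le1+\epsilon .$$

*It computes at most $2|\mathcal A|^L$ Fisher matrices, all for sequences of length at most $L$.*

There are at most $L^2|\mathcal A|^L$ lassos of size at most $L$. Querying all of them gives overhead at most $(1+\epsilon)e^{2\zeta/d}$ in the black-box model of Proposition 1. Because this list is finite and independent of $\lambda$, it also contains a $(1+\epsilon)$-efficient design at $\lambda=0$ whenever a nonsingular design exists.

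The proof of Proposition 2 is in Appendix A. Its main tool is an inequality that measures long experiments against what short experiments actually reveal.

**Short words control long words.** An *automaton* of dimension $\nu$ consists of linear maps $T_c$ on $\mathbb R^\nu$ indexed by a finite alphabet, a vector $v_0$, and a linear map $O$ into a normed space. It computes $f(w)=OT_wv_0$.

Let $K\ge1$, and let $\pi$ map words to $(0,1]$ with

$$\pi(\emptyset)=1,\qquad\pi(c)\ge1/K,\qquad\pi(w)\pi(w')\le K\pi(ww').$$

Call the automaton *$(K,\pi)$-stable* if simultaneous conjugates of $(T_c)$ converge to a family $(T_c^\circ)$ with $\|T^\circ_w\|\le K\pi(w)$ for all $w$, in the Euclidean operator norm.

Two facts follow from the definition. For a block triangular family we may take $T^\circ$ to be its block diagonal part, so *the off-diagonal blocks can be arbitrarily large*. And a tensor product of stable automata, reading tuples of letters, is stable with the product constant and the product weight.

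**Lemma 1.** *A $(K,\pi)$-stable automaton of dimension $\nu$ satisfies, for every nonempty $w$,*

$$\|f(w)\|\le e^3(8\nu^2K^4)^{\nu^2}\;|w|^{\nu-1}\,\pi(w)\,\max_{|w'|\le\nu-1}\|f(w')\| .$$

A Jordan block computes $f(w)=\binom{|w|}{\nu-1}$ with $K=1$ and $\pi\equiv1$. So neither occurrence of $\nu-1$ can be lowered.

*Proof. Step 1 (perturbation).* Suppose $\|T_w\|\le K\alpha^{|w|}\pi(w)$ for all $w$, and $\|T'_c-T_c\|\le\beta K^{-4}$ for all $c$. Then

$$\|T'_w\|\le K(\alpha+\beta)^{|w|}\pi(w).\tag{1}$$

To see this, expand the product. A term with $j$ difference factors has $j+1$ unperturbed segments. Their weights multiply to at most $K^{3j}\pi(w)$, since inserting the $j$ missing letter weights costs $K^j$ and merging the pieces costs $K^{2j}$. The term thus has norm at most $K\alpha^{|w|-j}\beta^j\pi(w)$, and summing gives (1).

By stability and (1), for each $\beta\in(0,1]$ there is a Euclidean norm $\|\cdot\|_\beta$ in which $\|T_w\|_\beta\le K(1+\beta)^{|w|}\pi(w)$. This is the only property used below, and it passes to invariant subspaces. So we may assume that the vectors $T_wv_0$ span $\mathbb R^\nu$.

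*Step 2 (change of norm).* Let $\|\cdot\|_*$ be any norm with $\|T_c\|_*\le R$ for all $c$, where $R\ge1$. Put $Q=\nu^2RK^4/\beta$. We claim

$$\|T_w\|_*\le\sqrt\nu\,K\,Q^{\nu-1}(1+3\beta)^{|w|}\pi(w).\tag{2}$$

By John's theorem, some Euclidean norm $\|\cdot\|$ is within a factor $\sqrt\nu$ of $\|\cdot\|_*$. Choose a basis, orthonormal for it, in which $\|x\|_\beta=\|Dx\|$ with $D=\operatorname{diag}(\mu_1\ge\dots\ge\mu_\nu)$. All entries of $T_c$ have modulus at most $\sqrt\nu R$.

Place a *cut* after $i$ whenever $\mu_i/\mu_{i+1}>Q$. Define $D'=\operatorname{diag}(\mu_i')$ by $\mu'_1=1$ and $\mu'_i/\mu'_{i+1}=\min(\mu_i/\mu_{i+1},Q)$. Obtain $T'_c$ from $T_c$ by deleting the entries $(i,j)$ with $i>j$ that are separated by a cut. After conjugation by either $D$ or $D'$, the deleted part has norm at most $\nu^{3/2}R/Q\le\beta K^{-4}$. By (1),

$$\|DT'_wD^{-1}\|\le K(1+2\beta)^{|w|}\pi(w).$$

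This matrix is block upper triangular at every cut. Pass from $D$ to $D'$ one cut at a time. Each step multiplies the upper right block by a number in $[0,1]$. The result is a convex combination of the matrix and its block diagonal part, so the norm does not increase.

A second use of (1) gives $\|D'T_wD'^{-1}\|\le K(1+3\beta)^{|w|}\pi(w)$. The condition number of $D'$ is at most $Q^{\nu-1}$, which proves (2).

*Step 3 (a norm generated by short words).* Let $R=(8\nu^2K^4)^\nu$. Take as the unit ball of $\|\cdot\|_*$ the closed absolutely convex hull of all $R^{-|w|}T_wv_0$. It is bounded by Step 1. It satisfies $\|T_c\|_*\le R$ and $\|v_0\|_*\le1$.

With $\beta=1$, (2) gives $\|T_w\|_*\le R^\nu/2$ for $|w|=\nu$. So every generator with $|w|\ge\nu$ lies in half the unit ball. The operator norm of $O$ is its supremum over the generators, and is therefore at most $\max_{|w'|<\nu}\|f(w')\|$. Now apply (2) with $\beta=1/|w|$. □

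## 4 Depth: how far a planner must look

Near-optimality aside, we can determine the order of the size at which any guarantee becomes possible. By *greedy with lookahead $\ell$* we mean the rule that maximizes $U$ over extensions by $\ell$ actions, or up to the horizon, commits to the first of them, and repeats.

**Proposition 3 (The threshold is $n^{2d}$).**

(i) *Let $\ell=((d+1)n^2)^d\le k$. Suppose that at $\theta_0$ every outcome has probability at least $\eta_0>0$ from every state; $\gamma=0$ is allowed. Then any sequence that begins with a maximizer of $U$ over $\mathcal A^\ell$ has $\rho_D\le C(n,d)\,k^{2\ell/d}\eta_0^{-2k}$, for every $\lambda>0$.*

(ii) *For each $d$ there is $c_d>0$ such that, for all sufficiently large $n$, some integer $N_*\ge c_dn^{2d}$ has the following property. For every $\gamma\in(0,1)$, $k\ge N_*$, $\lambda>0$ and $C<\infty$, there is a two-action instance on which every lasso of size below $N_*$ has $\rho_D>C$. If $d\ge2$, the same holds for greedy with any lookahead at most $N_*/2$.*

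Part (i) applies with $\eta_0=\gamma/n$. So for $\gamma\in(0,1)$, the least size bound under which the best lasso has finite worst-case overhead at every horizon is $\Theta_d(n^{2d})$. Part (i) also applies to noiseless weak measurements of strength $\kappa<1$, with $\eta_0=(1-\kappa)/2$. By Proposition 1, no horizon-independent size works at $\kappa=1$.

We use the Cauchy–Binet identity in the form

$$\det\Big(I+\sum_ix_ix_i^\top\Big)=\sum_{j=0}^d\ \sum_{i_1<\dots<i_j}\|x_{i_1}\wedge\dots\wedge x_{i_j}\|^2 .\tag{3}$$

*Proof of (i).* The matrix $M_w\xi_0$ and its $d$ partial derivatives evolve by a block triangular automaton of dimension $(d+1)n^2$. Its diagonal blocks are $M_c(\theta_0)$, whose products have norm at most $\sqrt n$ on Hermitian matrices with the Hilbert–Schmidt norm. It is thus $(\sqrt n,1)$-stable, and it computes $\nabla p(w)$.

For $1\le j\le d$, take its $j$th tensor power on tuples of letters with a common action. This has dimension at most $\ell$ and computes $\nabla p(w^1)\wedge\dots\wedge\nabla p(w^j)$. By (3),

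$$e^{U(s)}=\sum_{j=0}^d\lambda^{d-j}\sum_{\{w^1,\dots,w^j\}}\frac{\|\nabla p(w^1)\wedge\dots\wedge\nabla p(w^j)\|^2}{p(w^1)\cdots p(w^j)},$$

where the $w^i$ are distinct words with action sequence $s$.

Let $U_\ell=\max_{\mathcal A^\ell}U$. For tuples of length below $\ell$, this identity gives $\lambda^{d-j}\|\bigwedge_i\nabla p(w^i)\|^2\le e^{U_\ell}$. Lemma 1 extends the bound to length $k$ at the cost of a factor $C(n,d)k^{2\ell}$. A sequence of length $k$ has at most $\eta_0^{-k}$ words, each of probability at least $\eta_0^k$. Hence $e^{U(s^*)}\le C(n,d)k^{2\ell}\eta_0^{-2kd}e^{U_\ell}$. □

*Proof of (ii).* We store $d$ clocks in the coherences of the probe, and let one reading destroy them all.

Put $b=\lfloor n/2d\rfloor$. By Bertrand's postulate there are primes $N_j\in(b^2/2^j,\,b^2/2^{j-1}]$ for $j=1,\dots,d$. Let $N_*=\prod_jN_j\ge c_dn^{2d}$. Label $2bd$ of the basis vectors $|j,i\rangle$ and $|j,l\rangle'$, with $0\le i,l<b$. Start in the uniform superposition of all $n$ basis vectors. Let $\omega_j$ be a primitive $N_j$th root of unity.

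The action *wait* multiplies $|j,i\rangle$ by $\omega_j^i$ and $|j,l\rangle'$ by $\omega_j^{-bl}$, fixes the other basis vectors, and has the trivial measurement. Define

$$X_j=\frac1{N_j}\sum_{i+bl<N_j}\omega_j^{i+bl}\,|j,l\rangle'\langle j,i|+\text{h.c.},\qquad Z_j=|j,0\rangle\langle j,0|-|j,0\rangle'\langle j,0|' .$$

The action *read* applies

$$\mathcal C(\theta)(\xi)=\operatorname{tr}(\xi)I/n+A\sum_j\theta_j\operatorname{tr}(X_j\xi)Z_j$$

and measures in the computational basis. For any $A>0$ this is a channel near $\theta_0=0$, where its Choi matrix is positive definite.

Suppose the first read is at step $T$. The state $\xi$ just before it has

$$\operatorname{tr}(X_j\xi)=\frac{2(1-\gamma)^{T-1}}{nN_j}\operatorname{Re}\sum_{i=0}^{N_j-1}\omega_j^{iT}=\frac{2(1-\gamma)^{T-1}}n\,\mathbf 1[N_j\mid T].$$

Afterwards the state stays diagonal. Since $X_j$ has zero diagonal, later outcomes add no information. Thus

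$$F(s)=\frac{8A^2(1-\gamma)^{2T}}n\operatorname{diag}\big(\mathbf 1[N_j\mid T]\big)_{j\le d},$$

and $F(s)=0$ if $s$ never reads.

A lasso of size below $N_*$ either never reads or has $T<N_*$. Its regularized determinant is $O(A^{2d-2})$, whereas $T=N_*$ gives order $A^{2d}$. Let $A\to\infty$.

For greedy, suppose $d\ge2$ and that no read has occurred before step $T_1=N_*/N_1\le N_*/2$. The lookahead window ends before $N_*$. Reading at once gives rank $d-1$. Every later first read in the window gives rank at most $d-1$ and a strictly smaller prefactor. So greedy reads by step $T_1$, and the same limit applies. □

## 5 Related work

**Measurement of a reused probe.** The design problem, the overhead $\rho_D$ and the frequency rescaling are from Anonymous (2026). Burgarth et al. (2015), Yang et al. (2023) and O'Connor et al. (2024) study the Fisher information of sequential measurement records. The effect of vanishing probabilities on Fisher information, and its fragility under noise, are known (Šafránek, 2017; Forbes et al., 2026). Proposition 1 confines that effect to one arbitrary sequence at fixed dimension.

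**Forgetting and periodic designs.** Exponential forgetting of filters and scores is classical (Le Gland & Mevel, 2000; Douc et al., 2004), as is its analysis through exterior squares (Atar & Zeitouni, 1997). The closest design result we know is that of Thorbergsson & Hooker (2018), who bound the additive loss in Fisher information when a feedback controller's memory is truncated. Periodic designs are known to approximate optimal ones in linear systems (Zhao et al., 2014; Wagenmaker et al., 2021). Proposition 2 gives a relative guarantee whose size bound involves neither a derivative bound nor a least eigenvalue. Douc (2005) proved that the asymptotic Fisher matrix of a mixing hidden Markov model is nonsingular exactly when some finite-window matrix is. Lemma 4(b) is a uniform, controlled counterpart of that result. Its choice of words is a barycentric spanner (Awerbuch & Kleinberg, 2004).

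**Automata and matrix products.** An automaton of dimension $\nu$ that vanishes on words shorter than $\nu$ vanishes everywhere (Schützenberger, 1961; Paz, 1971). The perturbation bounds of Balle et al. (2017) have constants that depend on the automaton. Bochi (2003, Theorem A) proved that, in any norm, products of $\nu$ matrices from a bounded set $\Sigma$ of $\nu\times\nu$ matrices have norm at most $C_\nu\mathcal R(\Sigma)\|\Sigma\|^{\nu-1}$, where $\mathcal R$ is the joint spectral radius; see also Breuillard (2021). Inequality (2) extends this type of bound to all lengths and to word-dependent weights, and it borrows the reduction to a diagonal change of norm. Coprime cycles are a standard device in automata lower bounds (Chrobak, 1986).

## 6 Limitations and conclusion

**Limitations.** All results concern open-loop sequences and local D-optimality. The constant in Proposition 2 is far too large to certify an experiment with $k\le7$, and we do not claim that the exponent of $\epsilon$ is optimal. Proposition 3(ii) uses a nonunitary channel. Its matching upper bound concerns finite overhead, not overhead $1+\epsilon$.

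**Conclusion.** Without noise, a finite-accuracy black-box planner cannot improve on enumeration in the worst case. With fixed depolarizing noise, dimension and parameter count, a list of plans whose size is independent of the horizon is near-optimal on every instance and at every ridge.

## A APPENDIX: PROOF OF PROPOSITION 2

Throughout, $C$ denotes a constant depending only on $(n,d,\gamma)$, which may change from line to line. Quantities are evaluated at $\theta_0$ unless stated otherwise. Recall that $\eta=\gamma/n$ and $r=1-\eta^2/2\ge1-\gamma$.

We split each conditional score into a stationary part and a transient due to the initial state. The period of the lasso will reproduce the first, and its prefix the second.

### A.1 Forgetting

For all states $\xi,\xi'$ we have $\mathcal N_a(\xi)\succeq\eta I\succeq\eta\mathcal N_a(\xi')$. Therefore

$$p_\xi(c)\ge\eta,\qquad p_\xi(w)\ge\eta\,p_{\xi'}(w).\tag{4}$$

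Each outcome-averaged channel $\sum_yM_{(a,y)}$ contracts trace distance by $1-\gamma$. In particular $\sigma(\theta)$ is unique and differentiable at $\theta_0$. Write $q=p_\sigma$.

**Lemma 2.** *On Hermitian matrices, $\|M_w\|\le Cq(w)$ and $\|\wedge^2M_w\|\le C(1-\eta^2)^{|w|}q(w)^2$.*

*Proof.* The Hermitian matrices have a basis of states, so it suffices to test on states. The first bound is then (4).

For the second, let $w=c_1\cdots c_t$. Let $\xi_{(j)}$ and $\xi'_{(j)}$ be the conditional states after $j$ letters, starting from $\xi$ and $\xi'$. Define

$$R_0=\xi,\qquad R_{j+1}=M_{c_{j+1}}\big(R_j-\eta\operatorname{tr}(R_j)\,\xi'_{(j)}\big).$$

Each $R_j$ is positive, by the operator inequality preceding (4). The difference $M_{c_1\cdots c_j}\xi-R_j$ is a nonnegative multiple of $\xi'_{(j)}$.

Put $l_j=\operatorname{tr}M_{c_{j+1}\cdots c_t}(\cdot)$. By (4), $\operatorname{tr}(R_j)\,l_j(\xi'_{(j)})\ge\eta\,l_j(R_j)$, so $l_{j+1}(R_{j+1})\le(1-\eta^2)l_j(R_j)$. Hence $\operatorname{tr}R_t\le(1-\eta^2)^tp_\xi(w)$, and $\|\xi_{(t)}-\xi'_{(t)}\|_1\le2(1-\eta^2)^t$. Finally,

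$$M_w\xi\wedge M_w\xi'=p_\xi(w)\,p_{\xi'}(w)\;\xi_{(t)}\wedge(\xi'_{(t)}-\xi_{(t)}),$$

and (4) completes the proof. □

### A.2 The transient decays relative to its short-word values

For a differentiable family of states $\xi(\theta)$, define on nonempty words

$$g_\xi(wc)=\nabla\log\frac{p_\xi(wc)}{p_\xi(w)},\qquad h=g_\sigma,\qquad\tau_\xi=g_\xi-h .$$

**Lemma 3.** *There is an integer $N=N(n,d)$ such that the following hold for every $\xi(\theta)$, with $\tau=\tau_\xi$, and every $x\in\mathbb R^d$. All words are nonempty.*

(a) *$|x\cdot\tau(w)|\le Cr^{|w|}\max_{|w'|<N}|x\cdot\tau(w')|$.*

(b) *Let $V$ be a $d\times d$ matrix and $j\le d$. If $w^1,\dots,w^j$ follow a common sequence, then*

$$\Big\|\bigwedge_iV\tau(w^i)\Big\|\le C\,r^{\sum_i|w^i|}\max\Big\|\bigwedge_iV\tau(\hat w^i)\Big\|,$$

*where the maximum is over $\hat w^1,\dots,\hat w^j$ following a common sequence of length $N^d$.*

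(c) *If $w$ follows $uvvv\cdots$ and $|u|+|v|\le\ell$, then $|x\cdot\tau(w)|\le e^{C\ell^2\log2\ell}\,r^{|w|}\max|x\cdot\tau(w')|$. Here the maximum is over $w'$ following the same sequence with $|w'|<N\ell$.*

*Proof.* Put $X=p_\xi(wc)q(w)$, $Y=p_\xi(w)q(wc)$ and $\Delta=X-Y$. Then $\tau(wc)=\nabla\log(X/Y)$, so

$$XY\,\tau(wc)=Y\nabla\Delta-\Delta\nabla Y=\nabla_\vartheta\big[\Delta(\theta_0+\vartheta)\,Y(\theta_0-\vartheta)\big]_{\vartheta=0}.\tag{5}$$

By (4), $\eta^4q(w)^4\le XY\le1$.

Now $\Delta$ is a linear functional of $(\wedge^2M_w)(\xi\wedge\sigma)$, and $Y$ is a linear functional of $M_w^{\otimes2}(\xi\otimes\sigma)$. Both functionals depend only on $c$ and $\theta$. So the bracket in (5) is such a functional of a vector that evolves by

$$\wedge^2M_c(\theta_0+\vartheta)\otimes M_c(\theta_0-\vartheta)^{\otimes2}.$$

Let $Z$ collect this vector and its $d$ derivatives at $\vartheta=0$. It evolves by block triangular maps $T_c$, and (5) equals $O_cZ$ for a linear map $O_c$. By Lemma 2, products of the diagonal blocks have norm at most $C\pi(w)$, where

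$$\pi(w)=(1-\eta^2)^{|w|}q(w)^4 .$$

By (4), $q(c)\ge\eta$ and $q(ww')\ge\eta\,q(w)q(w')$. So $\pi$ is an admissible weight with $K=C$.

Add an output register $o\in\mathbb R^d$, initially zero, and use three kinds of letters:

$$c:(Z,o)\mapsto(T_cZ,0),\qquad\bar c:(Z,o)\mapsto(0,O_cZ),\qquad\#:(Z,o)\mapsto(0,o).$$

This automaton outputs $XY\tau(wc)$ on words $w\bar c\#\cdots\#$, with any number of blanks $\#$, and zero on all other words. It is block triangular. It is stable with constant $C$, for the weight that applies $\pi$ to the subword of ordinary letters. Let $N$ be its dimension.

Lemma 1 and the bounds on $XY$ give (a). The polynomial factor is absorbed because $1-\eta^2<r$.

For (b), apply Lemma 1 to the $j$th tensor power, with the wedge of the vectors $Vo$ as output. Allow only tuples of letters whose nonblank entries share an action, and pad the shorter words with blanks. Every input with nonzero output encodes $j$ words that follow a common sequence. The dimension is at most $N^d$, and the polynomial factor is absorbed as before.

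For (c), drop the blank and tensor with the automaton that tracks the position in the lasso and maps to zero on a wrong action. That automaton has dimension at most $\ell$, and its products have norm at most $\sqrt\ell$. Apply Lemma 1 with $\nu\le N\ell$ and $K\le C\sqrt\ell$. Its constant, and the supremum of $t^{N\ell}((1-\eta^2)/r)^t$ over $t$, are both at most $e^{C\ell^2\log2\ell}$. □

### A.3 The stationary part is almost additive

Choose a maximum-volume basis of the span of $\{\nabla q(w):|w|\le N\}$ from among these vectors. Pad the corresponding words with empty words to obtain $w_1,\dots,w_d$. By Cramer's rule, every vector in the set is a combination of the $\nabla q(w_i)$ with coefficients in $[-1,1]$. Put

$$G=\sum_{i=1}^d\nabla q(w_i)\nabla q(w_i)^\top,\qquad\|x\|_G^2=x^\top Gx .$$

The matrix $G$ may be singular. By (4), $|x\cdot h(w)|\le C\|x\|_G$ for $1\le|w|\le N$.

For $\xi(\theta)=M_c\sigma/q(c)$ we have $\tau_\xi(w)=h(cw)-h(w)$. Lemma 3(a) bounds this difference by $Cr^{|w|}\|x\|_G$ in direction $x$. Adding letters on the left one at a time gives, for all $w'$ and all nonempty $w$,

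$$|x\cdot h(w)|\le C\|x\|_G,\qquad|x\cdot(h(w'w)-h(w))|\le Cr^{|w|}\|x\|_G.\tag{6}$$

Run a sequence $s$ from $\xi_0$, and let $W_t$ be its first $t$ letters. With $g=g_{\xi_0}$ and $\tau=\tau_{\xi_0}$, define

$$F_t=\mathbb E\,g(W_t)g(W_t)^\top,\qquad\tilde F_t=\mathbb E\,h(W_t)h(W_t)^\top,\qquad\Gamma_t=\mathbb E\,\tau(W_t)\tau(W_t)^\top .$$

Conditional scores are martingale differences, so $F(s)=\sum_tF_t$. Let $\tilde F(s)$ and $\Gamma(s)$ be the other two sums. Let $B_t(v)$ be $\tilde F_t$ for the sequence $v$ run from $\sigma$, so that $B(v)=\sum_tB_t(v)$.

By (6), $\tilde F_t\preceq CG$ and $B_t\preceq CG$. Since $g=h+\tau$, for $0<\delta\le1$ we have

$$F\preceq2\tilde F+2\Gamma,\qquad\Gamma\preceq2F+2\tilde F,\qquad\pm(F_t-\tilde F_t)\preceq\delta\tilde F_t+\tfrac2\delta\Gamma_t .\tag{7}$$

**Lemma 4.** (a) *If a block $v$ occupies positions $t_0+1,\dots,t_0+|v|$ of a sequence run from any state, then $\pm(\tilde F_{t_0+t}-B_t(v))\preceq Cr^{t/2}G$. In particular, the block's contribution to $\tilde F$ lies between $B(v)-CG$ and $B(v)+CG$.*

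(b) *There is a block $v_{\rm ex}$ of length at most $C$ whose every occurrence contributes at least $G/C$ to $\tilde F$.*

*Proof.* (a) In both experiments, replace the argument of $h$ by its last $\lceil t/2\rceil$ letters. By (6), this changes each matrix by at most $Cr^{t/2}G$. The laws of those letters differ by at most $(1-\gamma)^{\lfloor t/2\rfloor}$ in total variation, because the same $\lfloor t/2\rfloor$ averaged channels precede them. Apply (6) once more.

(b) Let $m_0$ be a large constant. Let $v_i$ consist of $2m_0$ copies of $a_0$ followed by the actions of $w_i$, and run it from $\sigma(\theta)$. The event $\mathcal E_i$ that the record ends in $w_i$ has probability $q(w_i)$ for every $\theta$. Hence

$$\nabla q(w_i)=\sum_t\mathbb E\,[\mathbf 1_{\mathcal E_i}h(W_t)] .$$

For $t\le m_0$ we have $\mathbb Eh(W_t)=0$ and $|\Pr(\mathcal E_i\mid W_t)-q(w_i)|\le r^{2m_0-t}$. By (6), these terms total at most $Cr^{m_0}\|x\|_G$ in direction $x$.

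Given $x$, choose $i$ with $|x\cdot\nabla q(w_i)|\ge\|x\|_G/\sqrt d$. At most $m_0+N$ terms remain. For large $m_0$, Cauchy–Schwarz gives

$$\sum_{t>m_0}x^\top B_t(v_i)x\ge\frac{\|x\|_G^2}{4d(m_0+N)} .$$

By (a), placing $v_i$ in any context changes this sum by at most $Cr^{m_0/2}\|x\|_G^2$. Fix $m_0$ so that this error is at most half the displayed bound, and take $v_{\rm ex}=v_1\cdots v_d$. □

### A.4 Controlling the transient

The first lemma says that, along a lasso, the transient cannot keep cancelling the stationary score.

**Lemma 5.** *Let $z=(u,v)$ be a lasso of size at most $\ell$. Let $0<\delta\le1/2$ and $k\ge C\delta^{-1}(\ell^2\log2\ell+\log(1/\delta))$. Then*

$$(1+4\delta)F(z)\succeq F(u)+\tilde F(z)-C\delta kG .$$

*Proof.* A word $w'$ following $z$ with $|w'|<N\ell$ has probability at least $\eta^{N\ell}$, so $\tau(w')\tau(w')^\top\preceq\eta^{-N\ell}\Gamma(z)$. Lemma 3(c) gives $\Gamma_t\preceq e^{C\ell^2\log2\ell}r^{2t}\Gamma(z)$. By the assumption on $k$, some $t_0\in[\ell,\delta k]$ therefore has $\sum_{t>t_0}\Gamma_t\preceq\delta^2\Gamma(z)$. By (7),

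$$F(z)\succeq F(u)+\sum_{t>t_0}F_t\succeq F(u)+\tilde F(z)-Ct_0G-\delta\tilde F(z)-2\delta\Gamma(z).$$

Now use $\Gamma\preceq2F+2\tilde F$ and $\tilde F\preceq CkG$. □

The second says that the transient stays within a constant of the optimum even after exponential inflation. Put

$$J=\lambda I+F(s^*),\qquad\Lambda=\lambda I+kG,\qquad\Gamma^+(s)=\sum_tr^{-t}\Gamma_t .$$

**Lemma 6.** *If $k\ge C$, then every $s$ of length at most $k$ has $\det(\Lambda+\Gamma^+(s))\le C\det J$.*

*Proof.* First let $u$ have length $N^d$, and consider the lasso $z=(u,v_{\rm ex})$. Lemma 4(b) gives $\tilde F(z)\succeq kG/C$. Lemma 5, with $\delta$ a small enough constant, then gives $3F(z)\succeq F(u)+kG/C$. Also $\Gamma(u)\preceq2F(u)+CG$ by (7). So $\Lambda+\Gamma(u)\preceq C(\lambda I+F(z))$, and optimality of $s^*$ yields

$$\det(\Lambda+\Gamma(u))\le C\det J .$$

Let $V=\Lambda^{-1/2}$, and expand the left side by (3). Words following $u$ have probability at least $1/C$, so any $j\le d$ of them satisfy $\det\Lambda\cdot\|\bigwedge_iV\tau(\hat w^i)\|^2\le C\det J$. This holds for every $u$ of length $N^d$. Lemma 3(b) now gives, for all nonempty words $w^i$ following $s$,

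$$\det\Lambda\cdot\Big\|\bigwedge_iV\tau(w^i)\Big\|^2\le C\,r^{2\sum_i|w^i|}\det J .$$

Finally, expand $\det(\Lambda+\Gamma^+(s))$ by (3). The word $w$ has weight $r^{-|w|}p(w)$, so

$$\det(\Lambda+\Gamma^+(s))\le C\det J\sum_{j=0}^d\Big(\sum_{w\text{ follows }s}r^{|w|}p(w)\Big)^j .$$

The inner sum is at most $\sum_tr^t\le C$. □

### A.5 Completion of the proof

In line 2 of Algorithm 1 the output is optimal, and it is itself a lasso of size $k\le L$. So assume $k\ge C_2\delta^{-5}\log(1/\delta)$. The lassos in line 3 have size $m+b^2\le C\delta^{-2}$. For large $C_2$, Lemmas 5 and 6 apply and $m+b^2\le\delta k$. Also $r^m\le\delta^2$.

We twice use an elementary fact:

$$0\prec X\preceq CY\quad\text{and}\quad\det Y\le C\det X\quad\Longrightarrow\quad Y\preceq C^dX.\tag{8}$$

It holds because the eigenvalues of $X^{-1}Y$ are at least $1/C$ and have product at most $C$.

*Step 1 (the optimum has a short transient).* By (7), $J\preceq C(\Lambda+\Gamma^+(s^*))$. Lemma 6 and (8) give $\Lambda+\Gamma^+(s^*)\preceq CJ$. In particular,

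$$kG\preceq CJ,\qquad\sum_{t>m}\Gamma_t(s^*)\preceq r^m\Gamma^+(s^*)\preceq C\delta^2J .$$

Let $u^*$ be the first $m$ actions of $s^*$. Then (7) gives

$$F(s^*)\preceq F(u^*)+\tilde F(s^*)+C\delta J.\tag{9}$$

*Step 2 (some candidate scores well).* Cut $s^*$ into blocks of length $b$ and a shorter remainder. Let $\bar B$ be the average of $B$ over the full blocks. Lemma 4(a) gives

$$\tilde F(s^*)\preceq(k/b)\bar B+C\delta kG .$$

By Carathéodory's theorem, $\bar B$ is a convex combination of the matrices of at most $d^2+1$ of these blocks. Round the weights to multiples of $1/b$ that sum to one, changing each by at most $1/b$. Concatenate $b$ blocks in these proportions to form $v^*\in\mathcal A^{b^2}$.

Each block matrix is at most $CbG$, so the rounding and Lemma 4(a) give $B(v^*)\succeq b\bar B-CbG$. Therefore $(k/b^2)B(v^*)\succeq\tilde F(s^*)-C\delta kG$. Combining this with (9) and $kG\preceq CJ$,

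$$S(u^*,v^*)\succeq(1-C\delta)J .$$

*Step 3 (the winning score is nearly attained).* Let $z=(u,v)$ be the output, and write $S=S(u,v)$. For large $C_1$, Step 2 gives

$$\det S\ge(1-C\delta)^d\det J\ge2^{-d}\det J .$$

By (7), $S\preceq C(\Lambda+\Gamma^+(u))$. Lemma 6 and (8) then give $kG\preceq CS$.

The sequence $z$ contains $\lfloor(k-m)/b^2\rfloor$ full copies of $v$. By Lemma 4(a) and $m+b^2\le\delta k$, we have $\tilde F(z)\succeq(k/b^2)B(v)-C\delta kG$. Lemma 5 now gives

$$(1+4\delta)\big(\lambda I+F(z)\big)\succeq S-C\delta kG\succeq(1-C\delta)S .$$

Taking determinants, $\rho_D(z)\le(1+4\delta)(1-C\delta)^{-2}$. This is at most $1+\epsilon$ when $C_1$ is large. The bounds on the size of the lasso and the number of evaluations follow directly from the algorithm. □
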